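# Permutation Weighting with a Classifier That Memorizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation weighting trains a classifier to separate observed treatment–covariate pairs from permuted ones, evaluates its odds on the training rows, and averages them over permutations. Its existing guarantees require the classifier to be accurate on new data. We ask what the weights estimate when the classifier memorizes. A classifier that can memorize every unit is inconsistent: its interactions double, and under exponential loss it predicts no better than a constant. We show that the averaged weights nevertheless converge to the true stabilized weights, at a rate governed only by the interaction. On the log-odds scale, this cancellation occurs if and only if the scoring rule is symmetric. It fails when several permutations are pooled in one fit, and it extends to memorized treatments when all cycles of the permutation have one fixed length. For logistic loss and any full-batch learner of the covariate effects, the remaining imbalance is at most of the order of the mutual information, up to a small sampling term. Finally, when rows are memorized individually, exactly one smooth strictly convex loss leaves the normalized weights unchanged.

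## 1 Introduction

Weighting estimators try to make an observational sample resemble a randomized trial. Permutation weighting (PW), due to Arbour, Dimmery and Sondhi (2019), obtains the weights from an ordinary classifier. The treatment column is shuffled, the classifier learns to tell shuffled rows from observed ones, and each unit is weighted by its fitted odds. The procedure is repeated and the odds are averaged.

Arbour et al. analyze these weights through the classifier's regret, and they recommend tuning by cross-validation. Both measure performance on new rows. The weights, however, are only ever evaluated on training rows, where a flexible classifier can behave very differently. The training set is also unusual, because every covariate vector occurs twice, once with each label. *What do the weights estimate when the classifier is able to memorize?*

Suppose half the population is treated, and consider a treated unit with propensity $0.2$. Its true weight is $2.5$. Fit a logistic classifier whose covariate effect is flexible enough to give every unit its own intercept. In large samples, each fit gives this unit the weight $1$ or the weight $4$, according to the treatment it receives in the shuffle. Both values are wrong, but their average is $2.5$. This cancellation holds for arbitrary treatment types and at any strength of confounding.

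Our contributions are the following.

1. We prove that PW **recovers the true weights from an inconsistent classifier** that memorizes units. With suitable permutations it may memorize treatments too. The memorized effects need no model and no smoothness.
2. We bound imbalance by the **mutual information** between treatment and covariates. The bound covers every degree of memorization of units and does not assume correct specification.
3. We **characterize the scoring rules** that tolerate memorization. For units they are the symmetric rules. For rows there is only the Jeffreys rule.

Section 2 sets up the problem and Section 3 derives the cancellation. Section 4 states the main results, and Section 5 relates them to earlier work. Section 6 works through examples. The longer proofs are in the appendix.

## 2 Problem Statement and Related Work

The observations $(A_i,X_i,Y_i)$, $i\le n$, are i.i.d., with treatments and covariates in arbitrary standard Borel spaces. Let $P$ be the law of $Z_i=(A_i,X_i)$ and let $Q=P_A\otimes P_X$.

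**A1 (Ignorability).** $Y=Y(A)$, and $Y(a)$ is independent of $A$ given $X$ for every $a$.

**A2 (Positivity).** $P$ and $Q$ are mutually absolutely continuous.

The stabilized weight is $w=dQ/dP$, and we write $w_i=w(Z_i)$. Since $P$ and $Q$ have the same marginals,

$$\int \frac{P_A(da)}{w(a,x)}=\int\frac{P_X(dx)}{w(a,x)}=1\quad\text{almost everywhere.}\tag{1}$$

### 2.1 Weights from a classifier

For a permutation $\pi$ drawn independently of the data, PW fits a score $f$ by minimizing

$$\sum_{i=1}^n\Big[\ell_0\big(f(A_i,X_i)\big)+\ell_1\big(f(A_{\pi(i)},X_i)\big)\Big].\tag{2}$$

The odds implied by a score $t$ are $W(t)=-\ell_0'(t)/\ell_1'(t)$; see Menon and Ong (2016). The fitted weight is $\hat w_i=W(\hat f(Z_i))$, and $\bar w_i$ is its average over $B$ independent permutations. Except in Proposition 4.6, the score is a log-odds.

**A3 (Log-odds scale).** The losses are $C^2$ with positive second derivatives, and $\ell_0'(t)=-e^t\ell_1'(t)>0$.

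**A4 (Symmetry).** Up to additive constants, $\ell_0(t)=\ell(t)$ and $\ell_1(t)=\ell(-t)$ for some $\ell$.

Together these give $\ell'(t)=e^t\ell'(-t)$. Both losses in the experiments of Arbour et al. qualify: the logistic loss $\log(1+e^t)$ and the exponential loss $e^{t/2}$.

### 2.2 Memorization

As in the literature on benign overfitting (Bartlett et al., 2020; Haas et al., 2023), we split the score into a regular part $g\in\mathcal G$ and a part that fits individual observations. There are three kinds of memory.

- **Unit memory:** $f(A_j,X_i)=g(A_j,X_i)+u_i$, with $u\in\mathbb R^n$ free.
- **Two-way memory:** $f(A_j,X_i)=g(A_j,X_i)+u_i+v_j$, with $u,v\in\mathbb R^n$ free.
- **Row memory:** each of the $2n$ rows adds its own offset $o$ to $g$, at a cost $o^2/(2\gamma)$ in (2).

Unit memory arises whenever the main effect of $X$ can interpolate the sample. One example is a regression whose covariate matrix has rank $n$. Two-way memory arises when the main effect of a continuous or high-dimensional treatment can also interpolate. Row memory describes a kernel with a narrow spike on its diagonal.

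## 3 Permutation Weighting with Memory

Under unit memory, call each singleton $\{i\}$ a *block*. Under two-way memory, the blocks are the cycles of $\pi$. For a unit $i$ in block $D$, define

$$t_i(g)=\frac1{2|D|}\sum_{j\in D}\big[g(A_j,X_j)-g(A_{\pi(j)},X_j)\big],\qquad \tau_i=\sum_{j\in D}\log\frac{w(A_j,X_j)}{w(A_{\pi(j)},X_j)}.$$

**Lemma 3.1.** *Assume A3 and A4. Fix $g$ and minimize (2) over the offsets. Then the observed row of unit $i$ has score $t_i(g)$, and its permuted row has score $-t_i(g)$. Hence $\hat g$ minimizes $\sum_i\ell(t_i(g))$, and $\hat w_i=e^{t_i(\hat g)}$.*

*Proof.* The $2|D|$ arguments of $\ell$ in a block have average $t=t_i(g)$, whatever the offsets are. By strict convexity, it suffices to show that they can all be made equal. For a singleton, take $u_i=t-g(Z_i)$. For a cycle, take $u_j=t-g(Z_j)-v_j$ and solve

$$v_{\pi(j)}-v_j=g(Z_j)-g(A_{\pi(j)},X_j)-2t.$$

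This is possible because the right sides sum to zero around the cycle. ∎

**Lemma 3.2.** *Assume A2. Fix $\pi$ and a unit with $\pi(i)\neq i$. For every $g$ and every bounded measurable $\psi$,*

$$\mathbb E\,\psi(\tau_i,t_i(g))=\mathbb E\big[e^{\tau_i}\psi(-\tau_i,-t_i(g))\big],\tag{3}$$

$$\mathbb E[e^{\tau_i}\mid Z_i]=w_i.\tag{4}$$

*Proof.* Under unit memory, $(A_i,A_{\pi(i)},X_i)$ has density $1/w(a,x)$ at $(a,a',x)$, relative to the product of its marginals. Exchanging $a$ and $a'$ preserves that product measure, negates $\tau_i$ and $t_i$, and multiplies the density by $e^{\tau_i}$. This proves (3). Equation (4) follows by integrating $w_i/w(a',X_i)$ with (1).

For a cycle, label the units modulo $|D|$ so that $\pi(j)=j+1$. Their density relative to $Q^{|D|}$ is $\prod_j1/w(a_j,x_j)$. The relabeling $(a_j,x_j)\mapsto(a_{1-j},x_{-j})$ preserves $Q^{|D|}$ and exchanges observed rows with permuted rows. So (3) follows as before.

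For (4), condition on $Z_i$. The factors $w(Z_j)$, $j\ne i$, in $e^{\tau_i}$ change the law of each remaining $Z_j$ to $Q$. All remaining coordinates are then independent. Each occurs in exactly one factor $1/w(A_{j+1},X_j)$, and every such factor contains at least one of them. By (1), each factor integrates to one. ∎

We say that PW has **order $1$** if it uses unit memory and uniform permutations. It has **order $L\ge2$** if it uses two-way memory, $L$ divides $n$, and $\pi$ is uniform among permutations whose cycles all have length $L$. Order $2$ swaps treatments within random pairs.

The lemmas explain the cancellation. Identity (3) makes $\tau_i$ the population-optimal value of $t_i(g)$. Since $\tau_i=t_i(2L\log w)$, the classifier learns $2L\log w$ up to main effects, in place of $\log w$. Its odds on a training row approach $e^{\tau_i}$, which still depends on the permutation. By (4), the arithmetic average of these odds approaches $w_i$.

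## 4 Properties

Expectations below are over both the data and the permutations. Propositions 4.1 and 4.2 use one more assumption.

**A5 (Boundedness).** $\mathcal G$ is compact in the supremum norm, $\|g\|_\infty\le M$ on $\mathcal G$, and $|\log w|\le M$.

Let $N(\delta)$ be the size of a smallest $\delta$-net of $\mathcal G$ in that norm. The letter $C$ denotes constants depending only on $M$, $\ell$ and the order $L$.

### 4.1 Estimation

For PW of order $L$, set

$$\varepsilon_n^2=\inf_{g\in\mathcal G,\ s}\|g-2L\log w-s\|_{L^2(P)}^2+\inf_{\delta>0}\Big\{\delta+\frac{\log(2N(\delta))}{n}\Big\}.\tag{5}$$

Here $s$ ranges over all bounded functions of $x$ if $L=1$, and over all bounded sums $s_1(x)+s_2(a)$ if $L\ge2$. Thus $\mathcal G$ never has to approximate the memorized main effects.

**Proposition 4.1 (Recovery of the weights).** *Under A2–A5, PW of any fixed order satisfies*

$$\mathbb E\,\frac1n\sum_i(\hat w_i-e^{\tau_i})^2\le C\varepsilon_n^2,\qquad \mathbb E\,\frac1n\sum_i(\bar w_i-w_i)^2\le C\Big(\varepsilon_n^2+\frac1B\Big).$$

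For causal averages the permutation noise also cancels across units, so one permutation is enough.

**Corollary 4.1 (Causal error).** *Assume A1–A5, $|Y|\le1$ and $|\varphi|\le1$. For every $B\ge1$,*

$$\mathbb E\Big(\frac1n\sum_i\bar w_i\varphi(A_i)Y_i-\int\varphi(a)\,\mathbb E[Y(a)]\,P_A(da)\Big)^2\le C\varepsilon_n^2.$$

*Proof.* By convexity, take $B=1$. By Proposition 4.1, we may replace $\hat w_i$ with $e^{\tau_i}$. Given $\pi$, the summands are bounded and each is independent of all but $C$ others. Their average therefore has variance at most $C/n$. By (4) and A1, each summand with $\pi(i)\ne i$ has mean $\mathbb E[w\varphi(A)Y]$, which is the displayed integral. The expected number of fixed points is at most one. ∎

Cross-validation does not recognize this success. Under exponential loss, the risk on new rows is $\mathbb L(f)=\mathbb E_Pe^{f/2}+\mathbb E_Qe^{-f/2}$. The zero score, which makes no adjustment, has risk $2$. The Bayes risk $2\mathbb E_P\sqrt w$ is strictly smaller whenever $P\ne Q$.

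**Corollary 4.2 (Held-out risk).** *Assume A2 and A5, and use exponential loss at order $1$. For every extension $\hat f=\hat g+\hat u(x)$ of the fit to new covariates,*

$$\mathbb E\,\mathbb L(\hat f)\ge2-C\varepsilon_n.$$

So consistent weights can come from a classifier that asymptotically has at least the regret of a constant. No bound in terms of regret alone can explain their consistency.

When treatments are memorized as well, the usual uniform shuffle must be avoided.

**Proposition 4.2 (Long cycles).** *Assume A2–A5, and use two-way memory with uniform permutations. There is a random $c$, common to all units, such that for every $\delta>0$,*

$$\mathbb E\,\frac1n\sum_i(\bar w_i-c)^2\le C\Big(\delta^2+\frac{(1+\log n)\log(2N(\delta))}{n}\Big).$$

A classifier that recovers the weights from random pair swaps thus makes no adjustment at all, asymptotically, under uniform shuffles.

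### 4.2 Balance

We now allow partial memorization of units and drop any requirement that the model be correct. Use logistic loss and scores

$$f(a,X_i)=\theta^\top h(a,X_i)+u_i.$$

The $k$ features are recorded to finite precision: they take values in $[-1,1]\cap R^{-1}\mathbb Z$ for an integer $R\ge1$. Let $\mathcal L(\theta,u)$ be (2) divided by $n$.

**Definition 1 (Full-batch learner).** A full-batch learner is any measurable rule that receives $X_1,\dots,X_n$, the function $\mathcal L$ and an independent random seed, and returns $(\hat\theta,\hat u)$ with $\mathcal L(\hat\theta,\hat u)\le\mathcal L(0,0)$.

This covers ridge and lasso fits of the main effect in any dimension. It also covers neural networks and boosted trees in $x$, trained on the full batch and stopped at any point where they beat the zero score.

Cap the odds at some $T\ge3$ and define the imbalance

$$\Gamma=\frac1n\sum_i\min(\hat w_i,T)\,h(A_i,X_i)-\frac1n\sum_ih(A_{\pi(i)},X_i).$$

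**Proposition 4.3 (Imbalance).** *Suppose that either (i) $\pi$ is uniform and $A$ takes at most $K$ values, or (ii) $\pi$ swaps all units within random pairs, $A$ is arbitrary, and $K=0$. Then, for every $P$ and every full-batch learner,*

$$\mathbb E\big\|\Gamma-2\nabla_\theta\mathcal L(\hat\theta,\hat u)\big\|_\infty\le65(T+1)\Big(I(A;X)+\frac{k\log(10nR)+K\log(n+1)}n\Big),$$

*where $I(A;X)=\mathrm{KL}(P\|Q)$.*

The gradient vanishes if $\theta$ is fitted to stationarity. Before weighting, the population imbalance can be as large as $(1-o(1))\sqrt{2I(A;X)}$ as $I(A;X)\to0$, which is the bound in Pinsker's inequality. PW therefore squares the worst-case imbalance, up to a constant. The complexity of the main effect does not enter.

By convexity, the bound also holds after averaging over permutations. As $B\to\infty$, the second term of $\Gamma$ averages to the mean of $h$ under the product of the empirical marginals, up to $2/n$ in case (ii).

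### 4.3 Choosing among scoring rules

We next show which features of PW the cancellation depends on. A *stratified model* has $A\in\{0,1\}$, $P(A=1)=1/2$, and a propensity $e\in(0,1)$ that is constant on each of finitely many strata. The classifier has unit memory, $\mathcal G$ contains all functions of treatment and stratum, and permutations are uniform. *Limiting weights* are limits in probability as $n\to\infty$ and then $B\to\infty$.

**Proposition 4.4 (Symmetry is necessary).** *Under A3, the limiting weights exist and are proportional to $w$ in every stratified model if and only if A4 holds.*

One could also pool $m$ permutations in each fit, giving each permuted row mass $1/m$. The case $m=\infty$ is the full cross product, which Arbour et al. offer as a substitute for repeated fitting when treatments take few values.

**Proposition 4.5 (Pooling).** *Assume A3 and A4, and pool $m\in\{1,2,\dots,\infty\}$ permutations in a stratified model. In a stratum with propensity $e$, the limiting weights are*

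$$1+\frac{2m}{3m-1}(w-1)+o(|e-\tfrac12|)\qquad\text{as }e\to\tfrac12.$$

Only $m=1$ is correct, and the cross product removes just two thirds of a small imbalance. In particular, Proposition 4.3 is false for pooled fits.

For row memory we allow any link between score and odds. Consider $C^3$ losses on $\mathbb R$ with positive second derivatives, with $\ell_0'>0>\ell_1'$, and with $W$ mapping onto $(0,\infty)$.

**Definition 2 (Row invariance).** Such a loss is row-invariant if the following holds for every $\gamma>0$, every dataset, and every finite-dimensional linear space $\mathcal G$ containing the constants. Whenever the fit without memory exists, the fit with row memory exists and has the same normalized weights.

**Proposition 4.6 (Row memory).** *The Jeffreys loss, defined by*

$$t=W^{1/2}-W^{-1/2},\qquad \ell_0=\tfrac12(W+\log W),\qquad \ell_1=\tfrac12(W^{-1}-\log W),$$

*is row-invariant: memory divides every weight by exactly $1+\gamma$. It is the only row-invariant loss, up to an increasing affine change of the score, a common positive factor and additive constants.*

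The name reflects its Bayes risk, which is $1-\frac12\{\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\}$.

## 5 Connections to Prior Work

- **Incidental parameters.** Inconsistency caused by one parameter per unit goes back to Neyman and Scott (1948). The doubling of coefficients in matched-pair logistic regression is classical (Andersen, 1973; Abrevaya, 1997). What is new here is that the averaged training odds need no correction. In high-dimensional propensity models, by contrast, coefficient inflation (Sur and Candès, 2019) biases inverse weighting and is corrected explicitly (Yadlowsky, 2022).
- **Contrastive estimation.** Mnih and Teh (2012) introduce one normalizing parameter per context. Ma and Collins (2018) prove consistency for a fixed finite set of contexts, and use a ranking loss to avoid these parameters. In our setting each context occurs only once. At order $1$, the profiled logistic objective is their ranking loss with one negative example, evaluated at $g/2$.
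- **Pairwise likelihood.** At order $2$, the profiled logistic objective is the pairwise likelihood of Liang and Qin (2000) over the sampled pairs, evaluated at $g/4$. Chen (2007) studies the associated odds-ratio model. Identity (3) is a change of measure of the same form as the fluctuation relation of Crooks (1999).
- **Tailored losses.** Special losses give exact balance when their minimizer exists (Hainmueller, 2012; Zhao, 2019). Plaud et al. (2026) tailor the loss to the error of inverse weighting. Proposition 4.3 gives approximate balance for the unmodified logistic loss. Its proof combines random signs within pairs with a count of possible outputs, in the spirit of Steinke and Zakynthinou (2020).
- **Proximal maps.** The Jeffreys loss is, up to a constant, the Moreau envelope of a logarithmic barrier, whose proximal map is standard (Parikh and Boyd, 2014). We are not aware of an earlier statement of its invariance as a weighting rule, or of the uniqueness.

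## 6 Examples

All results in this section are analytical.

### 6.1 Binary treatment

Let the propensity be logistic in a bounded vector $x$ that includes a constant. Then

$$\log w(a,x)=\log P(A=a)-a\beta^\top x+\log(1+e^{\beta^\top x}).$$

The last term is nonlinear. A classifier that is linear in $(a,x,ax)$ is therefore misspecified in general, even with a logistic propensity. Unit memory repairs this. Take $\mathcal G=\{a\theta^\top x:\|\theta\|\le r\}$ with $r$ large enough. The approximation term in (5) vanishes, and $\varepsilon_n^2=O(n^{-1}\log n)$.

### 6.2 Continuous treatment

Let $A$ and $X$ be bounded vectors with $P(da\mid x)\propto e^{a^\top\Theta x}\nu(da)$, where the probability measure $\nu$ is unknown and arbitrary. Use order $2$ and write $\hat g=-4a^\top\hat\Theta x$, with $\hat\Theta$ restricted to a ball containing $\Theta$. Lemma 3.1 gives

$$\hat w_i=\exp\big\{-(A_i-A_{\pi(i)})^\top\hat\Theta\,(X_i-X_{\pi(i)})\big\}.$$

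The averaged weights have mean squared error $O(n^{-1}\log n+B^{-1})$. No density or normalizing constant has to be modeled.

### 6.3 Comparing the variants

Take two equally likely strata with propensities $0.8$ and $0.2$. Let $h=1$ for the common treatment in a stratum and $h=-1$ for the rare one. If rare rows get $\varrho$ times the weight of common rows, the normalized imbalance in $h$ is $(4-\varrho)/(4+\varrho)$. The limits are as follows; the two remaining calculations are in Appendix C.

| Memory | Procedure | $\varrho$ | Imbalance |
|---|---|---|---|
| None | No weighting | $1$ | $0.60$ |
| Unit | Separate fits, averaged | $4$ | $0$ |
| Unit | Cross product, exponential loss | $4^{2/3}$ | $0.23$ |
| Two-way | Pair swaps | $4$ | $0$ |
| Two-way | Uniform permutations | $1$ | $0.60$ |
| Row | Jeffreys loss, any $\gamma$ | $4$ | $0$ |
| Row | Logistic loss, $\gamma\to\infty$ | $13/7$ | $0.37$ |

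## 7 Conclusion

Whether overfitting harms permutation weights depends on what is memorized. A symmetric loss, one permutation per fit and an arithmetic average of the training odds together make complete memorization of units harmless. Memorized treatments are handled by changing the permutations, and memorized rows by changing the loss.

These results concern classifiers with the decompositions of Section 2.2, which a general tree ensemble need not have. For partial memorization of units we prove only the imbalance bound of Proposition 4.3, and its constant is not optimized.

# Appendices

## A Additional definitions

Given $\pi$, put

$$\xi_i(g)=t_i(g)-\tau_i,\qquad \zeta_i(g)=\ell(t_i(g))-\ell(\tau_i),\qquad d_i(g)^2=\mathbb E\,\xi_i(g)^2.$$

All three vanish at fixed points of $\pi$. For PW of order $L$, the deterministic function $d_i$ is the same at all other units and does not depend on $\pi$. We call it $d$.

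We use two standard inequalities.

- *Donsker–Varadhan:* $\mathbb E_\mu F\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^F$ for bounded $F$.
- *McDiarmid:* if changing one of $r$ independent arguments changes $F$ by at most $b$, then $\Pr(|F-\mathbb EF|>x)\le2e^{-2x^2/(rb^2)}$.

## B Proofs of Propositions

### Proof of Proposition 4.1

*Population risk.* Condition on $\pi$. Identity (3) and $\ell'(t)=e^t\ell'(-t)$ give

$$\mathbb E[\ell'(\tau_i)\xi_i]=-\mathbb E[e^{\tau_i}\ell'(-\tau_i)\xi_i]=-\mathbb E[\ell'(\tau_i)\xi_i],$$

so this expectation is zero. Both $t_i$ and $\tau_i$ are bounded. Taylor's theorem therefore gives a constant $c>0$ with

$$3c\,d_i(g)^2\le\mathbb E\zeta_i(g)\le C\,d_i(g)^2.\tag{6}$$

Main effects cancel from $t_i$, so $\xi_i(g)=t_i(q)$ for $q=g-2L\log w-s$. If $\pi(i)\neq i$, the observed rows in the block have law $P$ and the permuted rows have law $Q$. By convexity,

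$$d(g)^2\le\tfrac12\big(\mathbb E_Pq^2+\mathbb E_Qq^2\big)\le e^M\,\mathbb E_Pq^2.\tag{7}$$

*Estimation.* For fixed $g$, let $V_i(g)=c(\xi_i^2+d_i^2)-\zeta_i$. Then $|V_i|\le C$ and $\mathbb EV_i\le-cd_i^2$. Since $|\zeta_i|\le C|\xi_i|$, also $\mathbb EV_i^2\le Cd_i^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb Ee^{\lambda V_i}\le1$ for a small constant $\lambda>0$.

Following Janson (2004), split the units into $r$ classes within which the $V_i$ are independent. At order $1$, use $r=3$ colors, with $i$ and $\pi(i)$ colored differently whenever they are distinct. At order $L\ge2$, use $r=L$ classes, each containing one unit from every cycle. Hölder's inequality gives

$$\mathbb E\exp\Big\{\frac\lambda r\sum_iV_i(g)\Big\}\le1.$$

Sum this over a $\delta$-net and apply Jensen's inequality. Since $V_i$ is $C$-Lipschitz in $g$,

$$\mathbb E\sup_{g\in\mathcal G}\sum_iV_i(g)\le C\{n\delta+\log N(\delta)\}.$$

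By Lemma 3.1, $\mathbb E\sum_i\zeta_i(\hat g)\le\inf_g\sum_i\mathbb E\zeta_i(g)$. Combining these bounds with (6) and (7) gives

$$\mathbb E\sum_i\{\xi_i(\hat g)^2+d_i(\hat g)^2\}\le Cn\varepsilon_n^2.$$

Now average over $\pi$, which has at most one fixed point in expectation. We obtain

$$\mathbb E\,\frac1n\sum_i\xi_i(\hat g)^2+\mathbb E\,d(\hat g)^2\le C\varepsilon_n^2.\tag{8}$$

The exponential is Lipschitz on bounded sets, so the first claim follows.

*Averaging.* Let $\tau_i^b$ denote $\tau_i$ for the $b$th permutation, and take $b\ne b'$. Outside an event of probability $C/n$ determined by the permutations, neither permutation fixes $i$, and $\tau_i^b$ and $\tau_i^{b'}$ involve no common unit except $i$. In that case they are independent given $Z_i$ and the permutations. By (4), $e^{\tau_i^b}-w_i$ and $e^{\tau_i^{b'}}-w_i$ are then conditionally centered. Hence

$$\mathbb E\Big(\frac1B\sum_be^{\tau_i^b}-w_i\Big)^2\le C\Big(\frac1B+\frac1n\Big).$$

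The first claim and convexity complete the proof. ∎

### Proof of Corollary 4.2

Condition on the fit and put $\eta=\hat f/2-\log w$. Changing measure gives $\mathbb L(\hat f)=\mathbb E_Qe^\eta+\mathbb E_Pe^{-\eta}$. We may assume that this is finite, in which case $\hat u$ is integrable. Since $\hat u$ has the same mean under $P$ and $Q$, the difference $\mathbb E_P\eta-\mathbb E_Q\eta$ is the mean of $\xi_i(\hat g)$ on a fresh pair of units. It is therefore at most $d(\hat g)$. By Jensen's inequality,

$$\mathbb L(\hat f)\ge2\exp\{(\mathbb E_Q\eta-\mathbb E_P\eta)/2\}\ge2-d(\hat g).$$

Now apply (8). ∎

### Proof of Proposition 4.2

Condition on $\pi$ and let $\bar t(g)=(\mathbb E_Pg-\mathbb E_Qg)/2$. On a cycle of length $r\ge2$, $t_i(g)$ has mean $\bar t(g)$. Changing one unit changes $t_i(g)$ by at most $3M/r$. McDiarmid's inequality and a union bound over a $\delta$-net give

$$\mathbb E\sup_g\{t_i(g)-\bar t(g)\}^2\le C\{\delta^2+\log(2N(\delta))/r\}.$$

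For $r=1$ this holds by boundedness. Summing $1/r$ over units counts the cycles, and their expected number is at most $1+\log n$. Lemma 3.1 now proves the claim for $B=1$, with $c=e^{\bar t(\hat g)}$. For general $B$, average these constants and use convexity. ∎

### Proof of Proposition 4.3

Write $A_i'=A_{\pi(i)}$ and $H=\|\Gamma-2\nabla_\theta\mathcal L(\hat\theta,\hat u)\|_\infty$.

*Step 1: an identity for the imbalance.* Let $f_i,f_i'$ be the fitted scores of the two rows of unit $i$, and let $h_i,h_i'$ be their features. For any score $f$, put $z=\tanh(f/2)$. Then $e^f=1+2z+2z^2/(1-z)$. Considering the cases $e^f\le T$ and $e^f>T$ separately gives

$$0\le\min(e^f,T)-1-2z\le(T+1)z^2.$$

For logistic loss, $2n\nabla_\theta\mathcal L=\sum_i\{h_i(1+z_i)-h_i'(1-z_i')\}$. Therefore

$$nH\le\Big\|\sum_i(h_iz_i-h_i'z_i')\Big\|_\infty+(T+1)V,\qquad V=\sum_i(z_i^2+z_i'^2).\tag{9}$$

*Step 2: a reference law without confounding.* In case (i), let $\nu$ make all the $X_i,A_i,A_i'$ independent, with marginals $P_X$, $P_A$ and $P_A$. Under the true law, $A'$ is an i.i.d. sample from $P_A$ conditioned to have the same counts as $A$. The divergence from $\nu$ is thus $nI(A;X)$ plus the entropy of the counts. This is at most

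$$nI(A;X)+K\log(n+1).\tag{10}$$

In case (ii), condition on $\pi$ and let $\nu$ draw the data from $Q^n$. The divergence is then (10) with $K=0$. On any input where the learner is undefined, let it return $(0,0)$.

Group the units into singletons in case (i), and into the pairs of $\pi$ in case (ii). The law $\nu$ is invariant under exchanging $A_i$ with $A_i'$ throughout any one group. We may therefore generate it by drawing $(X_i,a_i^+,a_i^-)_{i\le n}$ from $\nu$, and then drawing one independent fair sign per group. A unit with sign $s_i$ receives $(A_i,A_i')=(a_i^{s_i},a_i^{-s_i})$. Condition on everything except the signs, including the learner's seed.

*Step 3: the learner has few possible outputs.* With $\Lambda(t)=\log\cosh(t/2)$, we have $\ell(t)=\log2+t/2+\Lambda(t)$. Let the superscripts $\pm$ denote evaluation at $(a_i^\pm,X_i)$. Then

$$n\{\mathcal L(\theta,u)-\mathcal L(0,0)\}=\tfrac12\sum_is_i(f_i^+-f_i^-)+\sum_{i,\pm}\Lambda(f_i^\pm).\tag{11}$$

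The offsets cancel from $f_i^+-f_i^-$. The whole function $\mathcal L$ therefore depends on the signs only through $\sum_is_i(h_i^+-h_i^-)$. This vector takes at most $(4nR+1)^k$ values, so the learner's output lies in a fixed list of at most that length.

*Step 4: a bound for one output.* Fix a member of the list. Its value of $V$ does not depend on the signs. It can be returned only on the event $G$ that (11) is nonpositive. Markov's inequality with exponent $1/8$ gives

$$\log\Pr(G)\le\sum_{\text{groups }D}\log\cosh\Big(\sum_{i\in D}\frac{f_i^+-f_i^-}{16}\Big)-\frac18\sum_{i,\pm}\Lambda(f_i^\pm).$$

Each group has at most four rows. By convexity of $\log\cosh$, the right side is at most

$$\frac18\sum_{i,\pm}\log\frac{\cosh^2(f_i^\pm/4)}{\cosh(f_i^\pm/2)}=\frac18\sum_{i,\pm}\log\frac{1+\sqrt{1-(z_i^\pm)^2}}2\le-\frac V{32}.$$

Each coordinate $U$ of the vector in (9) is a sum of independent fair signs, one per group, whose squared coefficients total at most $4V$. Hence $\mathbb Ee^{\pm2\lambda U}\le e^{8\lambda^2V}$. Take $\lambda=1/\{65(T+1)\}\le1/260$. By Cauchy–Schwarz,

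$$\mathbb E\big[\mathbf 1_G\,e^{\lambda\{\pm U+(T+1)V\}}\big]\le\exp\Big\{V\Big(-\frac1{64}+4\lambda^2+\frac1{65}\Big)\Big\}\le1.$$

Summing over the list, the coordinates and the two signs gives

$$\mathbb E_\nu e^{\lambda nH}\le2k(4nR+1)^k\le(10nR)^k.$$

The Donsker–Varadhan inequality and (10) finish the proof. ∎

### Proofs of Propositions 4.4 and 4.5

*The limiting weights.* Put $\kappa=-\ell_1'$, which is positive and strictly decreasing. Within a stratum, only the contrast $\Delta=g(1,x)-g(0,x)$ matters. Consider a treated unit, and suppose that a fraction $S$ of its permuted rows are untreated. Its observed score $F=F_S(\Delta)$ solves

$$\ell_0'(F)=(1-S)\kappa(F)+S\kappa(F-\Delta).\tag{12}$$

By monotonicity there is a unique solution, and it lies between $0$ and $\Delta$. Implicit differentiation gives $0\le F_S'<1$. The derivative of the unit's minimized loss is $S\kappa(F_S(\Delta)-\Delta)$, which is strictly increasing in $\Delta$ when $S>0$. An untreated unit has the same minimized loss with $-\Delta$ in place of $\Delta$, where $S$ is now its fraction of treated permuted rows.

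Asymptotically, $S$ is independent of the unit's own data. Its law is $\mathrm{Bin}(m,\frac12)/m$, or the constant $\frac12$ if $m=\infty$. Distinct units are asymptotically pairwise independent, so empirical frequencies converge by Chebyshev's inequality. Define

$$\mu(\Delta)=\mathbb E\big[S\kappa(F_S(\Delta)-\Delta)\big].$$

The derivative of the average loss in the stratum converges in probability to the strictly increasing function $e\mu(\Delta)-(1-e)\mu(-\Delta)$. By convexity, the fitted contrast converges to the solution of

$$\mu(\Delta)/\mu(-\Delta)=(1-e)/e\tag{13}$$

whenever one exists. The limiting weight of a treated unit is then $\mathbb E\exp F_S(\Delta)$. Its true weight is $\frac12\{1+(1-e)/e\}$. Untreated units are handled symmetrically.

*Proposition 4.4.* Here $m=1$ and $F_0=0$. Write $F=F_1$, so that

$$2\mu(\Delta)=\kappa(F(\Delta)-\Delta)=\exp\{F(\Delta)\}\,\kappa(F(\Delta)).$$

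The limiting weight is correct exactly when

$$\exp F(\Delta)=\mu(\Delta)/\mu(-\Delta).\tag{14}$$

Under A4, $F(\Delta)=\Delta/2$ and both sides of (14) equal $\exp(\Delta/2)$. So (13) is always solvable and the weights are correct.

Conversely, take any $\Delta$ and define $e$ by (13). Use three equally likely strata with propensities $e$, $1-e$ and $\frac12$. In the last stratum the limiting and true weights both equal one, so the constant of proportionality is one. Hence (14) holds for every $\Delta$, and $F$ is odd. Moreover,

$$\kappa(F(\Delta))=2\mu(\Delta)\exp\{-F(\Delta)\}=2\mu(-\Delta)=\kappa(F(-\Delta)+\Delta).$$

Since $\kappa$ is injective, $F(\Delta)=\Delta/2$. Equation (12) becomes $\ell_0'(t)=-\ell_1'(-t)$ for all $t$, which is A4.

*Proposition 4.5.* A3 and A4 give $\ell_0''(0)=-\kappa'(0)=\kappa(0)/2$. From (12), $F_S'(0)=S/2$. Since $\mathbb ES=\frac12$ and $\mathbb ES^2=(1+1/m)/4$,

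$$(\log\mu)'(0)=\mathbb E[S(1-S/2)]=\frac{3m-1}{8m}.$$

Put $y=\log\{(1-e)/e\}$. For small $y$, (13) has the solution $\Delta=4my/(3m-1)+o(y)$. The limiting weight is $1+\Delta/4+o(y)$, while $w=1+y/2+o(y)$. This proves the claim. ∎

### Proof of Proposition 4.6

*Invariance.* For the Jeffreys loss, $s=\ell_0'(t)$ is the positive solution of $t=s-1/s$, and $W(t)=s^2$. Consider an observed row with regular score $g$. Its optimal total score $t$ satisfies

$$g=t+\gamma s=(1+\gamma)s-1/s.$$

With $\rho=\sqrt{1+\gamma}$, this reads $g/\rho=\rho s-1/(\rho s)$. Thus $s=\ell_0'(g/\rho)/\rho$.

The minimized cost of the row has derivative $s$ in $g$, so it equals $\ell_0(g/\rho)$ plus a constant. Since $\ell_1(t)=\ell_0(-t)$, the same holds for permuted rows with $\ell_1$. Hence $\hat g/\rho$ is the fit without memory, and each weight is $s^2=W(\hat g/\rho)/(1+\gamma)$. The transformations in the statement only reparametrize $\mathcal G$ and $\gamma$, so they preserve invariance.

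*Uniqueness.* Take a dataset whose $2n$ rows are distinct. Split the rows into two cells, and let $\mathcal G$ consist of the functions that are constant on each cell. If a cell has $\omega$ permuted rows per observed row, its weight without memory is $\omega$.

Again put $\kappa=-\ell_1'$. With memory, the observed and permuted scores $t,t'$ in the cell satisfy

$$\ell_0'(t)=\omega\kappa(t'),\qquad t'-t=\gamma\{\ell_0'(t)+\kappa(t')\}.\tag{15}$$

Thus $W(t)/\omega=\kappa(t')/\kappa(t)$. By strict convexity, this ratio depends only on $\omega$ and $\gamma$.

Any rationals $\omega_1>1>\omega_2>0$ occur as the ratios of the two cells for some $n$. Row invariance therefore makes $W(t)/\omega$ a constant $c(\gamma)$ over all positive rationals $\omega\ne1$. The corresponding scores $W^{-1}(c(\gamma)\omega)$ are dense in $\mathbb R$. By continuity,

$$\kappa\big(t+\gamma\kappa(t)\{c(\gamma)+W(t)\}\big)=c(\gamma)\kappa(t)\qquad\text{for all }t.\tag{16}$$

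At $t=0$, the left side decreases in $c$ and the right side increases, so (16) determines $c$. By the implicit function theorem, $c$ extends to a $C^2$ function near $\gamma=0$, with $c(0)=1$. Put $b=-c'(0)$. Differentiating (16) once and twice at $\gamma=0$ gives

$$\kappa'=-\frac b{1+W},\qquad \kappa''\kappa(1+W)^2-2b\kappa'=c''(0).$$

In particular, $b>0$. Regard $W$ as a function of $\kappa$ and substitute the first equation into the second. With $q=c''(0)/b^2$, this yields

$$\frac{dW}{d\log\kappa}=2-q(1+W).$$

As $t\to-\infty$, we have $W\to0$ and $\kappa'\to-b$, so $\log\kappa\to\infty$. The displayed derivative tends to $2-q$ while $W$ converges. This forces $q=2$, and hence $W=\alpha^2/\kappa^2$ for some $\alpha>0$.

It follows that $\ell_0'=\alpha W^{1/2}$ and $\ell_1'=-\alpha W^{-1/2}$. Integrating $dt=-(1+W)\,d\kappa/b$ gives

$$t=t_0+\frac\alpha b\big(W^{1/2}-W^{-1/2}\big).$$

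This is the Jeffreys loss, up to the stated transformations. ∎

## C Calculations for Section 6.3

For exponential loss and $S=\frac12$, equation (12) gives $\exp F=\{1+\exp(\Delta/2)\}/2$. Hence $F(\Delta)-F(-\Delta)=\Delta/2$, and $\mu(\Delta)/\mu(-\Delta)=\exp(3\Delta/4)$. Setting this equal to $4$ gives $\varrho=\exp(\Delta/2)=4^{2/3}$.

For logistic loss with row memory, put $p=\ell_0'(t)$ in (15). Then

$$\gamma p\,(1+1/\omega)=\log\{(1-p)(\omega-p)/p^2\}.$$

As $\gamma\to\infty$, the weight $p/(1-p)$ is asymptotic to $(2\log\gamma/\gamma)\,\omega/(1+\omega)$. Substituting the true weights $\omega=5/2$ and $\omega=5/8$ gives $\varrho=13/7$.
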